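# Stability of Algebraic Neural Networks Is Intrinsic to the Algebra, up to a Sharp Double Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbing the shift operators of an algebraic neural network (AlgNN) usually breaks the relations of its algebra. Different formulas for the same filter then give different outputs, so it is not clear that stability is a property of the filter at all. We show that it is, for every finitely generated C\*-algebra. Let $L$ be the stability constant of a filter among exact representations. The filter has an implementation that moves by $O(L\varepsilon)$ when an exact model is perturbed by $\varepsilon$. It also has an implementation that moves by $O(L\varepsilon\log\log(1/\varepsilon))$ between any two models at distance $\varepsilon$, however badly they violate the relations. The constants do not depend on the algebra, the dimension or the number of generators. The double logarithm is necessary, already for a single generator. This determines the exact loss in the noncommutative version of McShane's Lipschitz extension theorem. The bounds pass to AlgNNs.

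## 1. Introduction

Euclidean convolutional networks [3] and graph neural networks [4] obey very similar stability estimates. Parada-Mayorga and Ribeiro [1, 2] proposed an explanation based on algebraic signal processing [5]: stability belongs to the algebra of filters and is inherited by every signal model. They proved first-order bounds for commutative algebras, with constants that involve a commutation factor. Noncommutative algebras were considered in [6], and exact transfer between models in [7].

As [1] stresses, a perturbed model need not be a homomorphism. This matters as soon as the algebra has relations. For the cyclic shift on $N$ nodes, $S^{N-1}$ and $S^*$ are the same filter, but their Lipschitz constants on contractions are $N-1$ and $1$. For two commuting self-adjoint shifts, Aleksandrov, Nazarov and Peller [8] showed that the Lipschitz estimate for responses in $B^1_{\infty,1}$ fails when the usual ordered formula is applied to noncommuting shifts. The proposal of [1] therefore rests on a question. Does a filter that is stable within its algebra have *some* formula that remains stable outside it?

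For scalar variables the answer is McShane's extension theorem [9]. Rieffel [10] studied extension of matrix-valued functions on ordinary metric spaces. Operator Lipschitz and Hölder estimates for one operator and for commuting tuples are developed in [11–13]. Lipschitz seminorms defined through pairs of homomorphisms appear in Jekel and Landry [14]. We know of no earlier Lipschitz extension theorem for operator variables subject to arbitrary relations.

In this work we answer the question and find the exact order of the loss. If one of the two models is exact, only a constant is lost (Theorem 1). In general a double logarithm is lost (Theorem 2, the main result), and it cannot be avoided (Theorem 3).

Sections 2–4 describe models, networks and deformations. Section 5 states the results, Section 6 proves them, and Section 7 concludes. We write $\lesssim$ for inequality up to an absolute constant, and $C$, $C'$, $c$ for absolute constants.

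## 2. Algebraic Signal Models and Implementations

Let $\mathcal A$ be a unital C\*-algebra generated by contractions $s=(s_1,\dots,s_d)$. Its elements are the *filters*. A signal model $(\mathcal A,\mathcal H,\rho)$ is given by a unital \*-representation $\rho$ on a separable Hilbert space $\mathcal H$. Examples include the algebra generated by a graph, digraph or multigraph, the algebra of commuting shifts, and the C\*-algebras of any finitely generated group.

A tuple $S=(S_1,\dots,S_d)$ of operators on a separable Hilbert space is *admissible* if $\|S_i\|\le1$ for all $i$. It is *exact* if $S=\rho(s)$ for some representation $\rho$. The bound $1$ is only a normalization.

A *polynomial* is a noncommutative polynomial $Q$ in variables $g_i,g_i^*$. We put $\|Q\|=\sup\|Q(S)\|$, the supremum being over admissible tuples, and let $\mathcal F_d$ be the completion. This is a C\*-algebra, and each of its elements can be evaluated on every admissible tuple.

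**Definition 1.** An *implementation* of $a\in\mathcal A$ is an element $P\in\mathcal F_d$ with $P(s)=a$.

All implementations of $a$ agree on exact tuples. Suppose that $\mathcal A$ is the universal algebra for a set of polynomial relations and that $a$ is a polynomial in $s$. Then every implementation is a uniform limit of polynomial implementations, because the kernel of $P\mapsto P(s)$ is the closure of the ideal generated by the relations.

## 3. Algebraic Neural Networks

As in [1], layer $\ell$ of an AlgNN of depth $m$ has an algebra $\mathcal A_\ell$, a space $\mathcal H_\ell$ and a filter $a_\ell\in\mathcal A_\ell$. Nonlinearity and pooling form a $C_\ell$-Lipschitz map $\sigma_\ell:\mathcal H_\ell\to\mathcal H_{\ell+1}$ with $\sigma_\ell(0)=0$. Given implementations $P_\ell$ and admissible tuples $\mathbf S=(S^{(\ell)})_\ell$, the network computes
$$x_0=x,\qquad x_\ell=\sigma_\ell\big(P_\ell(S^{(\ell)})x_{\ell-1}\big),\qquad \Phi(x,\mathbf S)=x_m .$$
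On exact tuples the output does not depend on the implementations.

## 4. Deformations in Algebraic Signal Models

A deformation replaces an admissible tuple $S$ by any admissible tuple $\tilde S$ on the same space. Its size is
$$\|S-\tilde S\|=\max_i\|S_i-\tilde S_i\|.$$
This includes the model $\tilde S=S+\epsilon I+T_1S$ of [1]. We assume no normality, compactness or commutation property, and no relation has to be preserved.

## 5. Stability Results

### 5.1. Characterizing stable elements of the algebra

**Definition 2.** The *intrinsic modulus* and *intrinsic constant* of $a\in\mathcal A$ are
$$\omega_a(\varepsilon)=\sup\big\{\|\rho(a)-\rho'(a)\|:\|\rho(s)-\rho'(s)\|\le\varepsilon\big\},\qquad L(a)=\sup_{\varepsilon>0}\frac{\omega_a(\varepsilon)}{\varepsilon},$$
where $\rho,\rho'$ are representations on a common space. For $P\in\mathcal F_d$, the same suprema over all admissible pairs are denoted by $\Omega_P(\varepsilon)$ and $\operatorname{Lip}(P)$.

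For one self-adjoint generator, $L(a)$ is the operator Lipschitz constant of the frequency response on the spectrum [11]. In general it can be measured in any one faithful model with many channels, using only unitary deformations.

**Proposition 1.** Let $\rho$ be a countably infinite multiple of a faithful representation. Then $L(a)$ is the least $L'$ such that
$$\|[U,\rho(a)]\|\le L'\max_i\|[U,\rho(s_i)]\|\quad\text{for every unitary }U.$$

*Proof.* Comparing $\rho$ with $U\rho U^*$ gives $L'\le L(a)$. Let $\pi,\pi'$ be representations on a common space. By Voiculescu's theorem [15], $\rho\oplus\pi\oplus\pi'$ is a pointwise norm limit of unitary conjugates of $\rho$, so it satisfies the same inequality. Take for $U$ the unitary that exchanges the last two summands. ∎

### 5.2. Stability of Algebraic Filters

In this subsection $a\in\mathcal A$, $B=\|a\|$ and $L=L(a)$. If $L=0$ then $a$ is a scalar, so we assume $L>0$. We begin with the situation of [1], where the nominal model is exact.

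**Theorem 1.** If $L<\infty$, then $a$ has an implementation $P$ such that
$$\|P(\tilde S)-\rho(a)\|\lesssim L\,\|\tilde S-\rho(s)\|$$
for every representation $\rho$ and every admissible $\tilde S$ on the same space.

*Proof.* See Section 6.2.

No implementation achieves a constant below $L$, since $\tilde S$ may be exact. Hence the filters that admit such a bound are precisely those with $L(a)<\infty$. The bound has no commutation factor and no quadratic remainder.

The harder case is the one in which neither model is exact. Put $\operatorname{LL}(u)=\log\log(16+u)$.

**Theorem 2.**

1. If $L<\infty$ and $0<\eta\le B$, there is a polynomial $Q$ with
$$\|Q(s)-a\|\le\eta,\qquad \operatorname{Lip}(Q)\lesssim L\operatorname{LL}(B/\eta).$$
2. If $L<\infty$, there is an implementation $P$ of $a$ with
$$\Omega_P(\varepsilon)\lesssim L\varepsilon\,\operatorname{LL}\!\Big(\frac{B}{L\varepsilon}\Big)\qquad\text{for all }\varepsilon>0 .$$
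3. If $0<\alpha<1$ and $\omega_a(\varepsilon)\le L_\alpha\varepsilon^\alpha$ for all $\varepsilon$, there is an implementation with $\Omega_P(\varepsilon)\le C(\alpha)L_\alpha\varepsilon^\alpha$. The constant $C(\alpha)$ depends only on $\alpha$.

*Proof.* See Sections 6.3–6.5.

Together with Proposition 1, Theorem 2 gives a precise form to the universality proposed in [1]. Stability to unitary deformations of one faithful model yields a single formula that is stable in every model under every deformation. Nothing is assumed about the relations. In particular, tuples that nearly satisfy them need not be near exact tuples.

The next result shows that the first two bounds are optimal.

**Theorem 3.** There are an algebra $\mathcal A$ generated by one contraction and a filter $a\in\mathcal A$ with $\|a\|\le1$ and $L(a)\lesssim1$ such that, for all sufficiently small $\eta$ and $\varepsilon$:

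1. Every $P\in\mathcal F_1$ with $\|P(s)-a\|\le\eta$ has $\operatorname{Lip}(P)\ge c\log\log(1/\eta)$.
2. Every implementation $P$ of $a$ has $\Omega_P(\varepsilon)\ge c\,\varepsilon\log\log(1/\varepsilon)$.

*Proof.* See Section 6.6.

Thus McShane's theorem is false for noncommuting variables, even if the constant is allowed to grow by an arbitrary finite factor. Aleksandrov and Peller [12] found the same double logarithm for the particular function $|t|$. Here it is forced on every formula for a filter that is Lipschitz in its own algebra.

### 5.3. Stability of Algebraic Neural Networks

**Theorem 4.** Consider an AlgNN with $B_\ell=\|a_\ell\|$ and $0<L_\ell=L(a_\ell)<\infty$. There are implementations such that, for all $x$ and all admissible $\mathbf S,\tilde{\mathbf S}$ with $\|S^{(\ell)}-\tilde S^{(\ell)}\|\le\varepsilon_\ell$,
$$\|\Phi(x,\mathbf S)-\Phi(x,\tilde{\mathbf S})\|\lesssim\log(2m)\Big(\prod_{r=1}^mC_r\Big)\sum_{\ell=1}^m\Delta_\ell\Big(\prod_{r\ne\ell}B_r\Big)\|x\|,$$
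where $\Delta_\ell=L_\ell\varepsilon_\ell\operatorname{LL}(B_\ell/(L_\ell\varepsilon_\ell))$. There are also implementations for which the bound holds with $\Delta_\ell=L_\ell\varepsilon_\ell$ whenever $\mathbf S$ is exact.

*Proof.* See Section 6.7.

We note the following.

- The implementations depend only on the filters, the generated algebras and the depth. They do not depend on the signal spaces or the deformation.
- They leave the network unchanged on all exact models, so no selectivity is given up.
- They may use the adjoints of the shifts. The proof is by duality and gives no bound on polynomial degrees.

## 6. Proofs

### 6.1. Preliminaries

Let $T$ map between two spaces that each carry an admissible tuple. We write $\delta T=TS-ST$, where $S$ is any one of the shifts or their adjoints. Bounds on $\delta T$ are asserted for all $2d$ choices, so they also hold for $\delta(T^*)$. The map $\delta$ obeys the Leibniz rule.

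Inner products are linear in the first argument, and $\|v_k\|_2=(\sum_k\|v_k\|^2)^{1/2}$. In Theorems 1 and 2 we may treat real and imaginary parts separately, so there we assume $a=a^*$.

The first lemma collects standard facts; compare [11, 12].

**Lemma 1.**

(a) If $T$ maps between two representations $\rho,\rho'$ of $\mathcal A$, with $\|T\|\le M$ and $\|\delta T\|\le\lambda$, then $\|T\rho(a)-\rho'(a)T\|\le M\omega_a(2\lambda/M)$.

(b) For $\tau>0$ and $0<\kappa\le1$ there is a continuous odd function $f_\tau$, equal to the identity on $[-\tau,\tau]$ and bounded by $(1+\kappa)\tau$, such that $\|f_\tau(Y)-f_\tau(Z)\|\lesssim\log(2/\kappa)\|Y-Z\|$ for self-adjoint $Y,Z$.

(c) Let $W$ be positive and invertible with $\|W\|\|W^{-1}\|\le2^{n+1}$, where $n\ge1$. The unique solution of $WZ+ZW=E$ satisfies $\|WZ\|+\|ZW\|\lesssim\log(n+2)\|E\|$.

*Proof.* (a) Put $X=\begin{pmatrix}0&T^*\\T&0\end{pmatrix}$ and $U=(X-iM)(X+iM)^{-1}$. Then
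$$[U,Y]=2iM(X+iM)^{-1}[X,Y](X+iM)^{-1},$$
so $\|[X,Y]\|\le M\|[U,Y]\|\le2\|[X,Y]\|$. Compare $\rho\oplus\rho'$ with its conjugate by $U$.

(b) By scaling take $\tau=1$. Let $f'$ be the trapezoid that equals $1$ on $[-1,1]$ and is supported in $[-1-\kappa,1+\kappa]$. Its Fourier transform is $O(\min\{1,|u|^{-1},\kappa^{-1}u^{-2}\})$. Integrate the inequality $\|e^{iuY}-e^{iuZ}\|/|u|\le\|Y-Z\|$ against its modulus.

(c) By [12, Theorem 3.8], for $R\ge2$ the function $e^x/(1+e^x)$ agrees on $(-\infty,R]$ with $\int e^{iux}\mu(u)\,du$ for some $\mu$ with $\|\mu\|_1\lesssim\log R$. Taking $R=n+1$ gives $WZ=\int W^{iu}EW^{-iu}\mu(u)\,du$. This is checked entrywise when $W$ has finite spectrum, and follows in general by approximation. Finally $ZW=E-WZ$. ∎

We take $\kappa=1$ in (b) except in Section 6.7.

The next lemma is the Rademacher–Menshov argument. For vectors $y_0,\dots,y_n$ put
$$\operatorname{var}(y)^2=\sup_{k_0<k_1<\cdots}\Big(\|y_{k_0}\|^2+\sum_i\|y_{k_{i+1}}-y_{k_i}\|^2\Big).$$

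**Lemma 2.** If $\|F_kz\|_2\le\|z\|$ for all $z$, then $\|F_ky_k\|_2\lesssim\log(n+2)\operatorname{var}(y)$.

*Proof.* Let $k(j)=2^j\lfloor k/2^j\rfloor$. Then $y_k=y_0+\sum_j(y_{k(j)}-y_{k(j+1)})$, with $O(\log(n+2))$ levels $j$. At level $j$ the increment is constant on each dyadic block of $2^j$ indices. The nonzero increments of different blocks are taken over nonoverlapping intervals. So each level, and also the term $y_0$, contributes at most $\operatorname{var}(y)$. ∎

The last lemma is an operator Hardy inequality. Its proof is the usual potential computation for recursive least squares; compare [16].

**Lemma 3.** Let $O_0,\dots,O_n$ be bounded operators with a common domain. Let $A_k=\sum_{j\le k}O_j^*O_j$, with $A_0$ invertible, and let $z_k=A_k^{-1}\sum_{j\le k}O_j^*\gamma_j$. Then
$$\sum_{k\ge0}\|O_kz_k\|^2+\sum_{k\ge1}\|A_{k-1}^{1/2}(z_k-z_{k-1})\|^2\le4\|\gamma_k\|_2^2 .$$

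*Proof.* Put $p_k=\langle A_kz_k,z_k\rangle$, and let all quantities with index $-1$ be zero. Completing the square gives
$$p_k-p_{k-1}=2\operatorname{Re}\langle\gamma_k,O_kz_k\rangle-\|O_kz_k\|^2-\|A_{k-1}^{1/2}(z_k-z_{k-1})\|^2 .$$
Sum over $k$ and use $p_n\ge0$. The left side $\Sigma$ of the claim then satisfies $\Sigma\le2\|\gamma_k\|_2\Sigma^{1/2}$. ∎

### 6.2. Proof of Theorem 1

Fix $\varepsilon>0$. We first find a self-adjoint polynomial $Q$ with
$$\|Q(S)-\rho(a)\|\le3L\varepsilon\quad\text{whenever }\|S-\rho(s)\|\le\varepsilon. \tag{1}$$
Let $(S,\rho)$ be the direct sum of all such pairs, up to unitary equivalence, and let $\mathcal B$ be the C\*-algebra they generate. Let $\psi$ be a Hermitian functional of norm one on $\mathcal B$ that annihilates every $Q(S)$. Its Jordan parts $\psi_\pm$ have norm $1/2$ and agree on every $Q(S)$.

Let $(S_\pm,\rho_\pm,\xi_\pm)$ be their GNS data. The map $Q(S_+)\xi_+\mapsto Q(S_-)\xi_-$ extends to a partial isometry $T$ that intertwines $S_+$ with $S_-$, and likewise their adjoints. Relative to $\rho_\pm(s)$ we therefore have $\|\delta T\|\le2\varepsilon$. Lemma 1(a) gives
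$$|\psi(\rho(a))|=|\langle(T\rho_+(a)-\rho_-(a)T)\xi_+,\xi_-\rangle|\le2L\varepsilon ,$$
and (1) follows from the Hahn–Banach theorem.

Choose $Q_j$ satisfying (1) for $\varepsilon_j=2^{1-j}$, and set
$$P=Q_0+\sum_{j\ge0}f_{6L\varepsilon_j}(Q_{j+1}-Q_j)\in\mathcal F_d .$$
Suppose that $\|S-\rho(s)\|\le\varepsilon_k$. For $j<k$, the function $f_{6L\varepsilon_j}$ acts as the identity on $(Q_{j+1}-Q_j)(S)$. Hence $P(S)=Q_k(S)+O(L\varepsilon_k)=\rho(a)+O(L\varepsilon_k)$. Take the largest such $k$, or let $k\to\infty$ if $S=\rho(s)$. ∎

### 6.3. Covering by copies of a subrepresentation

This is the main step. Below, $\mathcal H_0$ will be an exact model inside an inexact model $\mathcal H$. We approximate the solutions of $Xx\in\mathcal H_0$ using only copies of $\mathcal H_0$. We resolve $n$ dyadic scales of $X$ and pay only $\Lambda=\log(n+2)$.

**Proposition 2.** Let $\mathcal H_0$ be a reducing subspace for an admissible tuple on $\mathcal H$. Let $X=X^*$ satisfy $\|X\|\le M$ and $\|\delta X\|\le1$, and let $n\ge1$. There is $V:\mathcal H_0^{n+1}\to\mathcal H$ with
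$$\|V\|\lesssim1,\qquad\|X\,\delta V\|\lesssim\Lambda,$$
such that for every $x$ with $Xx\in\mathcal H_0$ there is $\beta$ with $\|\beta\|\le\|x\|$ and $\|X(V\beta-x)\|\le2^{-n}M\|x\|$.

*Proof.* **Step 1: construction.** For $0\le k\le n$ put $t_k=2^{-k}M$ and
$$r_k=(X-it_k)^{-1},\quad e_k=t_kr_k,\quad h_k=Xr_k=1+ie_k,\quad b_k=e_kh_k^*=\tfrac12(e_k+e_k^*).$$
The last three are low-pass, high-pass and band-pass contractions, and $\sum_kb_k^2\lesssim1$. Scalar computations give
$$|r_l-r_k|^2\le|r_l|^2-|r_k|^2\quad(k<l),\qquad |r_k|^2-|r_{k-1}|^2=\tfrac34|e_{k-1}|^2|r_k|^2, \tag{2}$$
$$|e_k|^2-|e_{k+1}|^2=\tfrac32e_k^*b_{k+1}h_k\ge\tfrac34|e_kh_k|^2. \tag{3}$$

Let $\iota:\mathcal H_0\to\mathcal H$ be the inclusion, so that $\delta\iota=0$. Define
$$G_k=r_k\iota,\qquad W_k=|G_k|,\qquad U_k=G_kW_k^{-1},\qquad\Pi_k=U_kU_k^* .$$
Each $U_k$ is an isometry, and $W_k^2$ increases with $k$. Put $D_0=1$, $D_k=\frac{\sqrt3}2|e_{k-1}U_k|$ for $k\ge1$, and $N_k=W_kD_k$. By (2), with $W_{-1}=0$,
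$$N_kN_k^*=W_k^2-W_{k-1}^2\ge\tfrac34G_k^*|e_k|^2G_k. \tag{4}$$
Since $\|X\|\le M$, both $W_k$ and $D_k$ have condition number at most $2^{n+1}$.

For $\beta=(\beta_0,\dots,\beta_n)$ define
$$z_k=W_k^{-2}\sum_{j\le k}N_j\beta_j,\qquad y_k=Y_k\beta=G_kz_k,\qquad V=h_0^*Y_0+\tfrac32\sum_{k<n}e_k^*b_{k+1}Y_k .$$
If $Xx=\zeta\in\mathcal H_0$, choose $\beta_j=N_j^*\zeta$. By (4), $\|\beta\|=\|h_nx\|\le\|x\|$, $z_k=\zeta$ and $y_k=h_kx$. The sum then telescopes by (3), giving $V\beta=(1-|e_n|^2)x$. This proves the last assertion. From now on $\beta$ is an arbitrary unit vector.

**Step 2: square sums.** We claim that
$$\|e_ky_k\|_2\lesssim1,\qquad\operatorname{var}(y)\lesssim1,\qquad\|h_k(1-\Pi_k)e_kv\|_2\lesssim\|v\|\quad(v\in\mathcal H). \tag{5}$$
The first bound follows from (4) and Lemma 3 with $O_j=N_j^*$ and $\gamma_j=\beta_j$.

For the second, write $y_l-y_k=(G_l-G_k)z_l+G_k(z_l-z_k)$ for $k<l$. By (2),
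$$\|y_l-y_k\|^2\le2\langle(W_l^2-W_k^2)z_l,z_l\rangle+2\|W_k(z_l-z_k)\|^2 .$$
Given $k_0<k_1<\cdots$, apply Lemma 3 with $O_i$ the column $(N_j^*)_{k_{i-1}<j\le k_i}$, where $k_{-1}=-1$. This gives $\operatorname{var}(y)^2\le8$.

For the third, let $q_n=|e_n|$ and $q_k=(|e_k|^2-|e_{k+1}|^2)^{1/2}$ for $k<n$. Apply Lemma 3 in the reverse order $n,\dots,0$, with $O_k=q_k\iota$ and $\gamma_k=q_kv$. Since $\sum_{j\ge k}q_j^2=|e_k|^2$, we obtain
$$\|q_k\iota W_k^{-2}G_k^*r_kv\|_2\le2\|v\|.$$
By (3) this implies $\|h_k\Pi_ke_kv\|_2\lesssim\|v\|$. Also $\|h_ke_kv\|_2=\|b_kv\|_2\lesssim\|v\|$. This proves (5).

The first two bounds in (5), together with $\sum b_k^2\lesssim1$, give $\|V\|\lesssim1$.

**Step 3: one scale.** We show that
$$\|W_k^{-1}\delta N_k\|\lesssim\Lambda/t_k. \tag{6}$$
Put $R=\delta X$ and drop the index $k$. We have $\delta G=-rRG$ and $\delta(G^*)=-G^*Rr^*$, so
$$\delta(W^2)=-G^*(rR+Rr^*)G. \tag{7}$$
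Let $\Gamma=(\delta W)W^{-1}$ and $\Gamma'=W^{-1}\delta W$. By (7), the operator $E=\Gamma+\Gamma'=-U^*(rR+Rr^*)U$ has norm at most $2/t$. Lemma 1(c), applied to $Z=W^{-1}(\delta W)W^{-1}$, gives $\|\Gamma\|+\|\Gamma'\|\lesssim\Lambda/t$. This settles $k=0$.

For $k\ge1$ put $K=\frac{\sqrt3}2e_{k-1}U$, so that $K^*K=D^2$. From $\delta U=-rRU-U\Gamma$ and $\delta(U^*)=-U^*Rr^*-\Gamma'U^*$ we get
$$\delta K=E_1-K\Gamma,\qquad\delta(K^*)=E_2-\Gamma'K^*,\qquad\|E_1\|+\|E_2\|\lesssim1/t .$$
Hence $Z=\delta D-[\Gamma,D]$ satisfies
$$DZ+ZD=\delta(D^2)-[\Gamma,D^2]=(E_2-EK^*)K+K^*E_1=E_3D+DE_4 .$$
Here $\|E_3\|+\|E_4\|\lesssim1/t$, because $KD^{-1}$ is an isometry. By uniqueness $Z=Z_3D+DZ_4$, where $DZ_i+Z_iD=E_i$. Lemma 1(c) gives $\|Z\|\lesssim\Lambda/t$, and so $\|\delta D\|\lesssim\Lambda/t$. Since $W^{-1}\delta N=\Gamma'D+\delta D$, we obtain (6).

**Step 4: summing the scales.** The Leibniz rule and (7) give
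$$t_k(\delta Y_k)\beta=-(1-\Pi_k)e_kRy_k+\Pi_kRe_k^*y_k+t_kU_k\sum_{j\le k}W_k^{-1}(\delta N_j)\beta_j. \tag{8}$$
After multiplication by $h_k$, the first term has $\ell^2$ norm $O(\Lambda)$, by (5) and Lemma 2 with $F_k=h_k(1-\Pi_k)e_kR$. The second has $\ell^2$ norm $O(1)$ by (5). For $j\le k$ we have $\|W_k^{-1}W_j\|\le1$, so by (6) the third has norm $\lesssim\Lambda\sum_{j\le k}2^{j-k}\|\beta_j\|$. Therefore
$$\|h_kt_k(\delta Y_k)\beta\|_2\lesssim\Lambda. \tag{9}$$

Another use of the Leibniz rule gives
$$
\begin{aligned}
X\,\delta(e_k^*b_{k+1}Y_k)\beta={}&-h_k^*Rb_{k+1}e_k^*y_k\\
&-h_k^*\big(e_{k+1}Re_{k+1}+e_{k+1}^*Re_{k+1}^*\big)y_k\\
&+b_{k+1}h_k^*t_k(\delta Y_k)\beta .
\end{aligned}
$$
We sum each line over $k<n$.

- Pair the first sum with a unit vector $v$. The result is at most $\|e_ky_k\|_2\,\|b_{k+1}R^*h_kv\|_2$. By (2), $\operatorname{var}(h_kv)\le1$, so Lemma 2 bounds this by $O(\Lambda)$.
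- The second sum is $O(1)$, because $|h_ke_{k+1}|\le|b_k|$ and $\|e_{k+1}y_k\|\le\|e_ky_k\|$.
- The third sum is $O(\Lambda)$, by (9) and $\sum b_k^2\lesssim1$.

Finally, $\|X\|\le t_0$, $\|\delta(h_0^*)\|\le1/t_0$, and $\|\delta Y_0\|\lesssim\Lambda/t_0$ by (8). So $\|X\delta(h_0^*Y_0)\|\lesssim\Lambda$ as well. ∎

### 6.4. Splitting a functional

For a polynomial $Q$, let $\partial Q(g,g')=\frac{d}{dt}Q(g+tg')|_{t=0}$, with $t$ real. This is an element of $\mathcal F_{2d}$. Admissible tuples on a given space form a convex set, so
$$L(Q(s))\le\operatorname{Lip}(Q)\le\|\partial Q\|. \tag{10}$$
For a bounded Hermitian functional $\varphi$ on $\mathcal A$, put
$$|\varphi|_\partial=\sup\{\varphi(Q(s)):Q=Q^*,\ \|\partial Q\|\le1\}.$$

**Proposition 3.** Suppose that $|\varphi|_\partial\le1$ and $\|\varphi\|=M>0$. For every $n\ge1$ there is a decomposition $\varphi=\varphi_1+\varphi_2$ into Hermitian functionals with
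$$|\varphi_1(b)|\lesssim M\,\omega_b(C\Lambda/M)\quad(b=b^*\in\mathcal A),\qquad\|\varphi_2\|\lesssim2^{-n}M .$$

*Proof.* **Step 1: two descriptions of $\varphi$.** By the Hahn–Banach theorem, $\partial Q\mapsto\varphi(Q(s))$ extends to a Hermitian functional of norm at most one on $\mathcal F_{2d}$. Take the direct sum of the GNS representations of its Jordan parts, reversing the sign of $g'$ in the negative part. This gives admissible tuples $S',E'$ and a vector $\xi'$, with $\|\xi'\|\le1$, such that
$$\varphi(Q(s))=\langle\partial Q(S',E')\xi',\xi'\rangle .$$

Next let $(\mathcal H_\pm,\rho_\pm,\xi_\pm)$ be the GNS data of the Jordan parts of $\varphi/M$ on $\mathcal A$. On the direct sum $\mathcal K$ of the three spaces put
$$S=S'\oplus\rho_+(s)\oplus\rho_-(s),\quad E=E'\oplus0\oplus0,\quad\xi=(\xi',\xi_+,\xi_-),\quad w=\tfrac12(0,-\xi_+,\xi_-).$$
Abbreviating $Q(S)$ and $\partial Q(S,E)$ to $Q$ and $\partial Q$, we have
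$$\varphi(Q(s))=\langle\partial Q\,\xi,\xi\rangle=-2M\langle Q\xi,w\rangle=-2M\langle Qw,\xi\rangle. \tag{11}$$

**Step 2: a bounded commutator.** Equip $\mathcal H=\mathcal K\oplus\mathcal K$ with the tuple $S\oplus S$. Let $\Pi$ be the projection onto the closure of the space of vectors
$$(Q\xi,\ M^{-1}\partial Q\,\xi+Qw),\qquad Q\text{ a polynomial}.$$
This space is invariant under $(u,v)\mapsto(S_iu,\,S_iv+M^{-1}E_iu)$, and under the same map with $S_i^*,E_i^*$. Hence $\|\delta\Pi\|\le1/M$.

If $(u_1,v_1)$ and $(u_2,v_2)$ come from $Q_1$ and $Q_2$, then (11), applied to $Q_2^*Q_1$, gives $\langle v_1,u_2\rangle+\langle u_1,v_2\rangle=0$. With $J(u,v)=(v,0)$, this says that $\Pi(J+J^*)\Pi=0$. Consequently
$$X=iM(J\Pi-\Pi J^*-\Pi J\Pi)$$
is self-adjoint, with $\|X\|\le3M$ and $\|\delta X\|\le4$. The vector $x=(\xi,w)$ lies in the range of $\Pi$, so
$$Xx=\zeta:=iM(w,0),\qquad\|x\|\le2,\qquad\|\zeta\|\le M .$$

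The subspace $\mathcal H_0=(0\oplus\mathcal H_+\oplus\mathcal H_-)\oplus0$ is reducing, carries an exact tuple, and contains $\zeta$. Let $\Theta$ be the projection onto it. Filters act on $\mathcal H_0$ and on its multiples, and by construction
$$\varphi(b)=2\operatorname{Im}\langle b\Theta x,\zeta\rangle\qquad(b=b^*). \tag{12}$$

**Step 3: passing to exact models.** Let $Tv=(Xv,M\Theta v)$, a map from $\mathcal H$ to $\mathcal H^2$. Then $Tx\in\mathcal H_0^2$. Apply Proposition 2 to the operator $\frac14\begin{pmatrix}0&T^*\\T&0\end{pmatrix}$ on $\mathcal H^3$, the subspace $\mathcal H_0^3$ and the vector $(x,0,0)$.

Let $V$ be the first component of the resulting operator. Its domain is a multiple of $\mathcal H_0$, and we have $\|V\|\lesssim1$, $\|\beta\|\le2$ and
$$\|X\delta V\|+M\|\Theta\,\delta V\|\lesssim\Lambda,\qquad\|X(V\beta-x)\|+M\|\Theta(V\beta-x)\|\lesssim2^{-n}M. \tag{13}$$
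The operators $X'=V^*XV$ and $V'=\Theta V$ act between exact models. By (13) and the Leibniz rule,
$$\|X'\|\lesssim M,\qquad\|\delta X'\|\lesssim\Lambda,\qquad\|V'\|\lesssim1,\qquad\|\delta V'\|\lesssim\Lambda/M .$$
For $b=b^*$ define
$$
\begin{aligned}
\varphi_1(b)&=2\operatorname{Im}\langle b\beta,X'\beta\rangle+2\operatorname{Im}\langle(bV'-V'b)\beta,\zeta\rangle,\\
\varphi_2(b)&=2\operatorname{Im}\langle b\Theta(x-V\beta),\zeta\rangle+2\operatorname{Im}\langle b\beta,V^*X(x-V\beta)\rangle .
\end{aligned}
$$
Their sum is (12). Since $2|\operatorname{Im}\langle b\beta,X'\beta\rangle|=|\langle[X',b]\beta,\beta\rangle|$, Lemma 1(a) gives the bound on $\varphi_1$. The bound on $\varphi_2$ follows from (13). ∎

### 6.5. Proof of Theorem 2

For $K>0$, the distance from $a$ to the convex set $\{Q(s):Q=Q^*,\ \|\partial Q\|\le K\}$ equals $\sup_{\|\varphi\|\le1}(\varphi(a)-K|\varphi|_\partial)$, by the Hahn–Banach theorem. By homogeneity, this distance is at most $\eta$ provided that
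$$|\varphi(a)|\le K+\eta\|\varphi\|\quad\text{whenever }|\varphi|_\partial\le1. \tag{14}$$

**Part 1.** Proposition 3 gives
$$|\varphi(a)|\le CL\log(n+2)+C2^{-n}B\|\varphi\|.$$
Take the least $n\ge1$ with $C2^{-n}B\le\eta/2$. Then $\log(n+2)\lesssim\operatorname{LL}(B/\eta)$, and (14) and (10) give a self-adjoint $Q$ as required.

**Part 2.** Put $Q_0=0$ and $\eta_0=B$. For $j\ge1$ let $\eta_j=B\exp(-\exp2^j)$. Part 1 gives $Q_j$ with $\|Q_j(s)-a\|\le\eta_j$ and $\operatorname{Lip}(Q_j)\lesssim2^jL$. The series
$$P=Q_0+\sum_{j\ge0}f_{2\eta_j}(Q_{j+1}-Q_j) \tag{15}$$
converges in $\mathcal F_d$. At $s$ each $f_{2\eta_j}$ acts as the identity, so $P(s)=a$. By Lemma 1(b),
$$\Omega_P(\varepsilon)\lesssim\sum_{j\ge0}\min\{2^jL\varepsilon,\ \eta_j\}.$$
Split the sum at the least $j_0$ with $\eta_{j_0}\le L\varepsilon$. The sum is $O(2^{j_0}L\varepsilon)$, and $2^{j_0}\lesssim\operatorname{LL}(B/(L\varepsilon))$.

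**Part 3.** Fix $M_0>0$. Let $\nu$ be the supremum of $|\varphi(a)|/\|\varphi\|^{1-\alpha}$ over all $\varphi$ with $|\varphi|_\partial\le1$ and $0<\|\varphi\|\le M_0$. It is finite, being at most $BM_0^\alpha$.

Split such a $\varphi$ by Proposition 3. Then $|\varphi_1(a)|\lesssim\Lambda L_\alpha M^{1-\alpha}$, and (10) gives $|\varphi_1|_\partial\lesssim\Lambda$. Hence, for large enough $C'$, the functional $\psi=\varphi_2/(C'\Lambda)$ has $|\psi|_\partial\le1$ and $\|\psi\|\le2^{-n}M$. It follows that
$$\nu\le C\Lambda L_\alpha+C'\Lambda2^{-n(1-\alpha)}\nu .$$
Choose $n=n(\alpha)$ so that the last coefficient is at most $1/2$. Then $\nu\le\nu_0:=2C\Lambda L_\alpha$, independently of $M_0$.

Since $M^{1-\alpha}\le2^{j(1-\alpha)}+2^{-j\alpha}M$, condition (14) yields self-adjoint polynomials $Q_j$, $j\ge0$, with
$$\operatorname{Lip}(Q_j)\le\nu_02^{j(1-\alpha)},\qquad\|Q_j(s)-a\|\le\eta_j:=2\nu_02^{-j\alpha}.$$
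Define $P$ by (15) with these $Q_j$ and $\eta_j$. Distances never exceed $2$, and for $\varepsilon\le2$,
$$\Omega_P(\varepsilon)\lesssim\nu_0\varepsilon+\nu_0\sum_{j\ge0}\min\{2^{j(1-\alpha)}\varepsilon,\ 2^{-j\alpha}\}\le C(\alpha)L_\alpha\varepsilon^\alpha .$$
∎

### 6.6. Proof of Theorem 3

The construction uses McIntosh's phenomenon [17] that a commutator and an anticommutator with a positive operator can have very different norms.

For $n\ge2$ let $u_0,\dots,u_n$ be the standard basis of $\mathbb C^{n+1}$. Put $\lambda_0=0$ and $\lambda_j=2^j$ for $j\ge1$. Define Hermitian matrices
$$N=\operatorname{diag}(\lambda_j),\qquad K_{jk}=\frac{i}{(\lambda_j+\lambda_k)(j-k)}\quad(K_{jj}=0),\qquad b=\sum_{j=1}^n2^{-j}(u_ju_0^*+u_0u_j^*).$$
Their Frobenius norms give $\|K\|\le2$ and $\|b\|\le1$. Hilbert's inequality gives $\|NK+KN\|\le\pi$. Set
$$T_n=2^{-n}\operatorname{diag}\Big(1+\frac j{2n}\Big)+i4^{-n}K,\qquad a_n=4^{-n}\frac{\log n}{\sqrt n}\,b .$$
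Let $s=\bigoplus_nT_n$ and $a=\bigoplus_na_n$, and let $\mathcal A$ be the unital C\*-algebra generated by the contraction $s$.

Each eigenvalue of $\operatorname{Re}s$ in block $n$ is at distance at least $2^{-n}/(2n)$ from the rest of the spectrum. So the corresponding rank-one projections $E_{nj}$ lie in $\mathcal A$. The off-diagonal entries of $K$ are nonzero, so each full matrix block lies in $\mathcal A$. Hence $a\in\mathcal A$.

**Step 1: diagonal commutators.** We claim that every $Y=\operatorname{diag}(Y_j)$ with operator entries satisfies
$$\|[Y,b]\|\lesssim\frac{\sqrt n}{\log n}\,\|[Y,K]\|. \tag{16}$$
We may assume $Y_0=0$ and $\|[Y,K]\|\le1$. Fix a unit vector $v$. Put $z_0=0$, $z_j=2^{-j}Y_jv$ and $\sigma=\|z_j\|_2$. The entries $(j,j-1)$ of $[Y,K]$ show that $\|z_j\|\le3$.

Apply $-i[Y,K]$ to $(v,\dots,v)$, pair the result with $(z_j)$, and combine the terms $(j,k)$ and $(k,j)$. With $\theta_{jk}=\lambda_k/(\lambda_j+\lambda_k)$, the real part gives
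$$\sum_{j>k}\frac{\|z_j\|^2+\operatorname{Re}\langle z_j,z_k\rangle-\theta_{jk}\|z_j+z_k\|^2}{j-k}\le\sqrt{n+1}\,\sigma .$$
The middle terms form a Toeplitz form with symbol
$$\sum_{p\ge1}\frac{\cos pt}p=-\log|2\sin(t/2)|\ge-1,$$
so they contribute at least $-\sigma^2$. Since $\theta_{jk}\le2^{k-j}$, the last terms contribute at least $-4\sigma^2$. Keeping only $j>\sqrt n$ in the first terms, we find
$$\tfrac12(\log n)(\sigma^2-9\sqrt n)\le\sqrt{n+1}\,\sigma+5\sigma^2 .$$
Thus $\sigma\lesssim\sqrt n/\log n$; for bounded $n$ we use $\sigma\le3\sqrt n$ instead. This bounds column $0$ of $[Y,b]$. The same argument for $Y^*$ bounds row $0$, and all other entries vanish. This proves (16).

**Step 2: $L(a)\lesssim1$.** We work in a countably infinite multiple of the defining representation. By Proposition 1 it suffices to show that $\|\delta X\|\le1$ implies $\|[X,a]\|\lesssim1$.

The spectral gaps of $\operatorname{Re}s$ give $\|[X,E_{nj}]\|\le2n2^n$. Let $X_n=\sum_jE_{nj}XE_{nj}$. For every operator $Z$ supported in block $n$ it follows that
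$$\|[X,Z]-[X_n,Z]\|\lesssim n^22^n\|Z\|. \tag{17}$$
Compress $[X,\operatorname{Im}s]$ to block $n$ and use (17) with $Z=4^{-n}K$. This gives $4^{-n}\|[X_n,K]\|\lesssim1$, so $\|[X_n,a_n]\|\lesssim1$ by (16). These commutators lie in orthogonal blocks, and the errors (17) for $Z=a_n$ are summable in $n$. Hence $\|[X,a]\|\lesssim1$.

**Step 3: the obstruction.** Suppose that $\|P(s)-a\|\le\eta$. Consider the admissible shift $T_n\oplus T_n^*$ and the self-adjoint contraction
$$X=2^{-n}\begin{pmatrix}0&N\\N&0\end{pmatrix}.$$
Since $NT_n-T_n^*N=T_nN-NT_n^*=i4^{-n}(NK+KN)$, we have $\|\delta X\|\le\pi8^{-n}$. On the other hand $Nu_0=0$. Whatever the value of $P(T_n^*)$, we therefore have
$$\|[X,P(T_n\oplus T_n^*)]\|\ge2^{-n}\|NP(T_n)u_0\|\ge8^{-n}\log n-\eta .$$
Lemma 1(a), applied to the algebra $\mathcal F_1$, now gives
$$\Omega_P(2\pi8^{-n})\ge8^{-n}\log n-\eta .$$

For part 1, take the largest $n$ with $8^{-n}\ge\eta$. For part 2, take $\eta=0$ and the largest $n$ with $2\pi8^{-n}\ge\varepsilon$. By convexity of the set of admissible tuples, $\Omega_P$ is subadditive, so $\Omega_P(2\pi8^{-n})\le8\,\Omega_P(\varepsilon)$. ∎

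### 6.7. Proof of Theorem 4

Take $P_\ell$ from Theorem 2(2), or from Theorem 1 for the last assertion. Apply the odd function $f_{B_\ell}$, with $\kappa=1/m$, to $\begin{pmatrix}0&P_\ell\\P_\ell^*&0\end{pmatrix}$. Let $P_\ell'$ be the upper right entry of the result. Then $P_\ell'$ implements $a_\ell$, its norm is at most $(1+1/m)B_\ell$, and
$$\|P_\ell'(S^{(\ell)})-P_\ell'(\tilde S^{(\ell)})\|\lesssim\log(2m)\,\Delta_\ell .$$
With these implementations, $\|x_\ell\|\le C_\ell\|P'_\ell\|\|x_{\ell-1}\|$ and
$$\|x_\ell-\tilde x_\ell\|\le C_\ell\|P_\ell'\|\,\|x_{\ell-1}-\tilde x_{\ell-1}\|+CC_\ell\log(2m)\,\Delta_\ell\|x_{\ell-1}\| .$$
Iterate, and use $(1+1/m)^m\le3$. ∎

## 7. Conclusions

Once each filter is allowed its best formula, a number computed inside the algebra governs its stability under all deformations. The intrinsic constant $L(a)$ controls deformations of exact models up to an absolute factor. It controls deformations of arbitrary models up to a double logarithm, and that loss is sharp. Hölder moduli lose only a factor that depends on the exponent. The algebraic origin of stability proposed in [1] therefore holds for all finitely generated C\*-algebras, whatever their relations. It remains open how the degree of a stable implementation depends on those relations.
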